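# Reconstructing a Hamiltonian Cycle in One Stage: Tight Bounds for Truncated Counts and Small Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grebinski and Kucherov studied how to identify an unknown Hamiltonian cycle of $K_n$ by counting its edges in chosen sets of vertices. This paper determines the cost of doing so deterministically and non-adaptively under two restrictions suggested by their application. If counts are truncated at $t$, then $\Theta(n^2/t^2+n)$ queries are necessary and sufficient, for every $t\ge1$. In particular, the linear bound is attainable in one stage exactly when $t=\Omega(\sqrt n)$. If counts are exact but a query has at most $k$ vertices, where $k/\log^4n\to\infty$ and $k\le n^{1/600}$, the complexity is $(3+o(1))n^2/k^2$. This is three times the cost of the two-stage algorithm of Grebinski and Kucherov. Both upper bounds are proved by the probabilistic method.

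**Keywords:** genome physical mapping, combinatorial group testing, non-adaptive algorithms, lower bounds.

## 1 Introduction

### 1.1 Biological Motivation

In the multiplex PCR method of physical mapping [13], primers taken from the ends of several contigs are mixed in one reaction. The reaction yields a product for each pair of these contigs that are neighbors on the genome. Grebinski and Kucherov [6] modeled the method as a search for a hidden Hamiltonian cycle. They showed that $O(n)$ reactions order $n$ contigs if the products can be counted. They also showed that about $n^2/k^2$ reactions suffice if each may involve only $k$ contigs.

All the algorithms of [6] use the outcomes of some reactions to prepare others. It would be preferable to run every reaction at once. We ask how far the bounds of [6] survive this requirement, given two limitations pointed out there. First, only a few products of a reaction can be told apart. Second, a reaction tolerates only a limited number of primers.

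### 1.2 Mathematical Formulation

Let $V=\{1,\dots,n\}$, $n\ge5$. For a graph $G$ on $V$ and a set $S\subseteq V$, let $e_G(S)$ be the number of edges of $G$ inside $S$. A queried set is called a *pool*. We consider two types of queries about a hidden Hamiltonian cycle $H$.

**Truncated multi-vertex model.** An integer $t\ge1$, the *resolution*, is given. Any pool $S$ may be queried, and the answer is $\min(e_H(S),t)$.

**Quantitative $k$-vertex model.** Only pools with $|S|\le k$ may be queried, and the answer is $e_H(S)$.

The second model is from [6]. The first connects two other models of that paper: $t=1$ gives its multi-vertex model, and $t=n$ gives its quantitative multi-vertex model.

A *one-stage algorithm* is a fixed list of pools on which no two Hamiltonian cycles produce the same answers. We write $A(n,t)$ and $B(n,k)$ for the smallest length of such a list in the first and second model respectively. The symbol $\log$ denotes the binary logarithm.

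### 1.3 Summary of the Results

The two extreme cases of the first model are known. Alon, Beigel, Kasif, Rudich and Sudakov [1] proved that $A(n,1)=\Theta(n^2)$, and Grebinski and Kucherov [7] proved that $A(n,n)=\Theta(n)$; see also the survey [3]. To our knowledge, the trade-off between these extremes has not been determined, and neither has the leading constant of $B(n,k)$. Figure 1 lists our results.

| Model | Range | Earlier bounds | One-stage complexity |
|---|---|---|---|
| truncated multi-vertex | all $t\ge1$ | $\Theta(n^2)$ for $t=1$ [1], $\Theta(n)$ for $t=n$ [7] | $\Theta(n^2/t^2+n)$ |
| quantitative $k$-vertex | $k/\log^4n\to\infty$, $k\le n^{1/600}$ | at least $(\frac12-o(1))\frac{n^2}{k^2}$; at most $(1+o(1))\frac{n^2}{k^2}$ in two stages [6] | $(3+o(1))\frac{n^2}{k^2}$ |

*Figure 1: Earlier and new bounds*

Section 2 treats the first model. The lower bound there rests on a criterion for one matching to have many edges in each of many sets, and the upper bound uses norm graphs. Section 3 treats the second model, where we show that almost every pair of vertices must be tested three times. Three auxiliary lemmas are proved in the appendices.

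## 2 Truncated Multi-vertex Model

A query has at most $n+1$ possible answers and there are $(n-1)!/2$ cycles, so $A(n,t)=\Omega(n)$. To obtain the term $n^2/t^2$, we hide a small change of the cycle by putting $t$ other edges into every pool that could detect it.

For $t=1$ this is the approach of [1], where pools are weighted according to their size. Kowalski and Pająk [12] used the same kind of masking in ordinary group testing. They showed that finding $d$ items of a large universe, with counts truncated at $t$, takes $(d/t)^2+d$ non-adaptive tests up to polylogarithmic factors. Their lower bound does not apply here, because it chooses the masking items freely, whereas our masking edges must fit into one cycle. The following lemma provides such edges.

**Lemma 1 (Saturation)** *Let $S_1,\dots,S_m$ be non-empty subsets of a finite set $W$, and let $r_1,\dots,r_m$ be positive integers with*
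$$\Phi=\sum_{j=1}^m\frac{r_j^2}{|S_j|^2}\le\frac1{64}.$$
*Then some matching on $W$ has at least $r_j$ edges inside $S_j$ for every $j$.*

**Proof:** We use induction on $|W|$. The case $m=0$ is trivial, so let $m\ge1$. Put $s_j=|S_j|$ and note that $s_j\ge8r_j\ge8$. Define
$$y_j=\frac{r_j}{s_j^2},\qquad K(u,v)=\sum_{j:\,u,v\in S_j}y_j,\qquad z(v)=\sum_{j:\,v\in S_j}\frac{r_j^2}{s_j^3}.$$
Then $\sum_v z(v)=\Phi$. We claim that some $u\ne v$ satisfy
$$K(u,v)\ge3\,(z(u)+z(v)).\tag{1}$$

Suppose not. Then $K(u,v)<6\max(z(u),z(v))$ for all $u\ne v$. Since $K(u,v)\ge y_j$ for $u,v\in S_j$, at most one vertex $v$ of $S_j$ has $z(v)\le y_j/6$. Summing over ordered pairs, we get
$$6\Phi^2\ \ge\ \sum_{u\ne v}\min(z(u),z(v))\,K(u,v)\ \ge\ \sum_j(s_j-1)(s_j-2)\frac{y_j^2}{6}\ \ge\ \frac7{64}\,\Phi.$$
Hence $\Phi\ge7/384>1/64$, a contradiction.

Take $u,v$ satisfying (1) and put $uv$ into the matching. Delete $u$ and $v$ from $W$ and from all the sets. For each set that contained both, decrease $r_j$ by one, and discard the set if $r_j$ becomes zero.

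If $S_j$ contained exactly one of $u,v$, its term in $\Phi$ grows by
$$\frac{r_j^2(2s_j-1)}{s_j^2(s_j-1)^2}\le\frac{3r_j^2}{s_j^3}.$$
If it contained both, then $1-1/r_j\le1-4/s_j\le(1-2/s_j)^2$ gives
$$\frac{(r_j-1)^2}{(s_j-2)^2}\le\frac{r_j(r_j-1)}{s_j^2}=\frac{r_j^2}{s_j^2}-y_j.$$
Thus $\Phi$ grows by at most $3(z(u)+z(v))-K(u,v)\le0$, and the induction hypothesis supplies the rest of the matching. □

**Theorem 1** *For all $n\ge5$ and $t\ge1$, we have $A(n,t)>\dfrac{n(n-1)}{576\,t^2}$.*

**Proof:** Consider $Q\le n(n-1)/(576t^2)$ pools. Choose distinct vertices $a,b,c,d$ at random, and let $\mathcal F$ consist of the pools containing at least one of the pairs $ab,cd,ac,bd$. A pool $S$ belongs to $\mathcal F$ with probability at most $4|S|^2/(n(n-1))$. So for some choice of the four vertices,
$$\sum_{S\in\mathcal F}\frac{t^2}{|S|^2}\le\frac{4Qt^2}{n(n-1)}\le\frac1{144}.$$
Every pool of $\mathcal F$ then has at least 12 vertices. Deleting $a,b,c,d$ therefore multiplies the sum by at most $9/4$, which leaves it at most $1/64$. By Lemma 1, some matching on $V\setminus\{a,b,c,d\}$ has at least $t$ edges in every pool of $\mathcal F$.

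Extend this matching to a path $P$ through all of $V\setminus\{a,b,c,d\}$. The Hamiltonian cycles $a\,b\,c\,d\,P$ and $a\,c\,b\,d\,P$ differ only in the four pairs above. Both give the answer $t$ on $\mathcal F$, and they have the same edges in every other pool. □

We now turn to the upper bound. We need a family in which two disjoint edges share few pools, so that the pools through one edge cannot all be saturated. The projective norm graphs of Alon, Rónyai and Szabó [2] give such a family.

**Lemma 2** *Let $q\ge3$ be a prime and $N=q^3(q-1)$. There is a list $\mathcal U$ of $2N$ subsets of an $N$-element set such that any two points lie in at least $q^2$ of them, and any four points lie in at most 12 of them.*

A *signed graph* has a sign $\pm1$ on each edge. The difference of two graphs of maximum degree at most 2 is a signed graph of maximum degree at most 4. As in the work of Choi and Kim [4], we detect such a difference by an estimate of Littlewood–Offord type.

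**Lemma 3** *There is a constant $\beta>0$ with the following property. In a signed graph with $x\ge1$ edges and maximum degree at most 4, the signs inside a uniformly random set of vertices sum to zero with probability at most $(1+x)^{-\beta}$.*

Both lemmas are proved in Appendix 1. Fix an integer $R\ge11\cdot384/\beta$, and choose pools as follows.

```
TRUNCATED-POOLS(q)
1  for each set U of the list given by Lemma 2 do
2      output R independent, uniformly random subsets of U
```

**Lemma 4** *With positive probability, these $2RN$ pools distinguish any two graphs of maximum degree at most 2 on the $N$ points, at every resolution $t\ge100q^2$.*

**Proof:** Fix a signed graph $\Delta$ of maximum degree at most 4 with $j$ edges, so that $1\le j\le2N$. Give each $U\in\mathcal U$ the *weight* $x_U=e_\Delta(U)$. The total weight is $\Lambda\ge jq^2$.

Let $G$ be any graph of maximum degree at most 4 that contains the edges of $\Delta$ and has $g$ edges. An edge of $\Delta$ meets at most 7 edges of $G$, counting itself. With each other edge of $G$ it shares at most 12 sets. Hence
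$$\sum_U x_U\,e_G(U)\le7\Lambda+12jg\le\Lambda\,(7+12g/q^2).\tag{2}$$
Put $a=28+48j/q^2$. Applying (2) with $G=\Delta$ shows that the sets with $x_U>a$ have total weight at most $\Lambda/4$.

Call $U$ *blind* if the signs of $\Delta$ sum to zero in each of the $R$ subsets chosen from $U$. Call $\Delta$ *bad* if the blind sets with $1\le x_U\le a$ have total weight at least $\Lambda/2$. We estimate the probability of this event.

At most $T=\min(\Lambda,2N)$ sets have positive weight, and
$$\frac\Lambda a\ge\min\left(\frac\Lambda{56},\frac{q^4}{96}\right)\ge\frac T{192}.$$
By concavity of the logarithm, $1+x\ge(1+a)^{x/a}$ for $0\le x\le a$. Lemma 3 and a union bound over the possible families of blind sets now give
$$\Pr(\Delta\text{ is bad})\le2^T(1+a)^{-\beta R\Lambda/(2a)}\le(1+a)^{-10T}.$$
If $j\le q^3$, then $T\ge jq$. If $j>q^3$, then $a>q$ and $T\ge j$. In both cases $(1+a)^T\ge q^j$. There are at most $N^{2j}\le q^{8j}$ signed graphs with $j$ edges, and $\sum_{j\ge1}q^{-2j}<1$. So with positive probability no $\Delta$ is bad.

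Assume this, and let $H\ne H'$ have maximum degree at most 2. Let $\Delta$ be their signed difference and let $G=H\cup H'$. Since $g\le2q^4$, the right side of (2) is at most $25q^2\Lambda$. So the sets with $e_G(U)>100q^2$ have total weight at most $\Lambda/4$.

Together, the sets with $x_U>a$, the blind sets with $x_U\le a$, and the sets with $e_G(U)>100q^2$ weigh less than $\Lambda$. Hence some $U$ is not blind and has $e_G(U)\le100q^2$. One of its chosen subsets has different counts for $H$ and $H'$, and truncation changes neither count. □

It remains to assemble the pools for general $n$ and $t$.

**Theorem 2** *Uniformly in $n\ge5$ and $t\ge1$, we have $A(n,t)=\Theta(n^2/t^2+n)$.*

**Proof:** The lower bound follows from Theorem 1 and the counting bound. For the upper bound put $\tau=\min(t,\sqrt n)$. It suffices to use $O(n^2/\tau^2)$ pools.

If $\tau<900$, query all pairs. Otherwise let $q\ge3$ be the largest prime with $100q^2\le\tau$. Bertrand's postulate gives $\tau<400q^2$, so $N=q^3(q-1)=\Theta(\tau^2)$, and clearly $N\le n$. Split $V$ into $\lceil2n/N\rceil$ groups of at most $N/2$ vertices. Apply Lemma 4 to the union of every two groups, padded to size $N$ with isolated dummy vertices. This determines the subgraph induced on every such union, and hence the cycle. The number of pools is $O((n/N)^2N)=O(n^2/\tau^2)$. □

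## 3 Quantitative k-vertex Model

The first stage of the algorithm in [6] tests every pair of vertices once. We show that without a second stage, testing pairs twice is still insufficient.

An even cycle is the union of two perfect matchings of its vertex set. The obstruction will be an even cycle whose two matchings have equal counts in all pools. We first check that it yields two Hamiltonian cycles.

**Lemma 5** *Let $M,M'$ be the two perfect matchings of a cycle $C$ of length $2\ell$ in $K_n$, where $n\ge3\ell$. There is a set of edges $P$, disjoint from $C$, such that $P\cup M$ and $P\cup M'$ are both Hamiltonian cycles.*

**Proof:** It suffices to pair the vertices of $C$ so that the pairing forms a single cycle with each of $M$ and $M'$, parallel edges being allowed. We can then replace the pairs by paths with non-empty interiors that together use all the other vertices.

We use induction, starting from the degenerate case $\ell=1$, where $M=M'$ is a single pair. For $\ell\ge2$ write $C=v_1\dots v_{2\ell}$ with $v_1v_2\in M$, and pair $v_1$ with $v_3$. The path $v_2v_1v_3v_4$ now acts as an edge $v_2v_4$ of $M$. The path $v_{2\ell}v_1v_3v_2$ acts as an edge $v_{2\ell}v_2$ of $M'$. This leaves the same problem for the cycle $v_2v_4v_5\dots v_{2\ell}$. □

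To find $C$ we use a result on *rainbow* cycles, here meaning cycles whose vertices have distinct colors. It is a variant of the results of Janzer [8]. For completeness, Appendix 2 proves it by his method, with walks weighted by degrees as in [9, 10].

**Lemma 6** *Let $\Gamma$ be a graph with at most $m$ vertices and minimum degree $\delta\ge8(\log m+2)^4$. Suppose its vertices are colored so that the neighbors of any vertex have distinct colors. Then $\Gamma$ has a rainbow cycle of even length at most $2(\log m+2)$.*

**Theorem 3** *If $k\le n$ and $k/\log^4n\to\infty$, then $B(n,k)\ge(3-o(1))n^2/k^2$.*

**Proof:** Fix $\varepsilon>0$, let $n$ be large, and consider $Q\le(3-\varepsilon)n^2/k^2$ pools. At most $Qk^2/6$ pairs lie in three or more pools. So at least $\varepsilon n^2/7$ pairs lie in at most two.

Give every vertex and every pool an independent random *type* in $\{1,2\}$. *Keep* a pair if its ends have different types and it lies in at most one pool of each type. A pair lying in at most two pools is kept with probability at least $1/4$. We can therefore fix the types so that at least $\varepsilon n^2/28$ pairs are kept.

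Define a graph $\Gamma$ with a vertex $(v,S)$ for each pool $S$ and each $v\in S$, and a vertex $(v,*)$ for each $v\in V$. These vertices have color $v$. Each kept pair $uv$ contributes one edge, joining $(u,S_u)$ to $(v,S_v)$. Here $S_u$ is the pool that contains $uv$ and has the type of $u$, or $*$ if there is none, and $S_v$ is defined likewise.

At most one edge joins any two colors, so the neighbors of a vertex have distinct colors. The graph $\Gamma$ has at most $Qk+n\le4n^2/k$ vertices. It thus has a subgraph of minimum degree at least $\varepsilon k/112$. Lemma 6, with $m=n^2$, gives a rainbow cycle. Its colors form an even cycle $C$ of kept pairs in $K_n$, of length $O(\log n)$.

Consider any pool $S$ and any edge of $C$ inside $S$. Exactly one end $v$ of this edge has the type of $S$. Since no other pool of that type contains the edge, the vertex of color $v$ on the rainbow cycle is $(v,S)$. Hence the other edge of $C$ at $v$ also lies in $S$.

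The edges of $C$ inside $S$ therefore split into adjacent pairs, each with one edge from either matching of $C$. So the two Hamiltonian cycles given by Lemma 5 have equal counts in every pool. □

For the upper bound we use the designs of [6]. A *design* is a family of subsets of $V$, called *blocks*, such that every block has at most $k$ vertices and every pair lies in exactly one block. A *random copy* of a design $D$ is its image under a uniformly random permutation. Equivalently, each vertex receives a random *position* in $D$. From now on $2\le k\le n^{1/600}$ and $n$ is large.

Two random copies will leave few possible differences between cycles, and a third will detect all of them.

**Definition 1** *Let $D_1,D_2$ be designs. An* alternating walk *is a sequence of pairs $e_0,\dots,e_m$ in which $e_{i-1}$ and $e_i$ are distinct and lie in a common block of $D_1$ for odd $i$, and of $D_2$ for even $i$. A pair $e_0$ is* exceptional *if there is such a walk with $e_m=e_0$ and $1\le m\le128$.*

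**Lemma 7** *For two independent random copies of a design $D$, the expected number of exceptional pairs is $O(n^{3/2})$.*

**Proof:** Number the pairs inside each block of $D$. A walk of length at most 128 from a given $e_0$ is described by one of at most $k^{256}$ sequences of numbers. Fix a sequence and follow it, stopping if it fails to describe a walk. Expose the two permutations only on the visited vertices.

Say that the walk is *fresh* at $e_i$ if the block to be used in the next step contains no vertex of $e_0\cup\dots\cup e_i$ outside $e_i$. The walk is fresh at $e_0$. If it is fresh at $e_{i-1}$, then $e_i=\{y,z\}$ has a vertex $z$ that was not visited before.

Expose last the position of $z$ in the design to be used next. This position is uniform among $n-O(1)$ possibilities. Freshness fails at $e_i$ only if it lies on a block through $y$ and another visited vertex, which has probability $O(k/n)$.

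While the walk stays fresh, each step visits a new vertex, so the walk cannot return to $e_0$. Thus $e_0$ is exceptional with probability $O(k^{257}/n)=O(n^{-1/2})$. □

**Lemma 8** *Let $\Delta$ be a graph on $V$ with $j\ge1$ edges and maximum degree at most 4. The probability that no block of a random copy of $D$ contains exactly one edge of $\Delta$ is at most $4^j(2^{19}k^2/n)^{j/16}$.*

**Proof:** Expose the positions of the non-isolated vertices of $\Delta$ one at a time, in at most $2j$ steps. An edge is *placed* once both its ends are exposed, and a block is *occupied* once it contains a placed edge. A step is a *collision* if an edge placed in it shares a block with another edge placed in the same or an earlier step.

If no block ends up with exactly one edge, then at least $j/2$ edges are not the first in their block. A step places at most four edges, so there are at least $j/8$ collisions.

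Call an exposed vertex *heavy* if it lies in more than $256k$ occupied blocks. Call a step *ordinary* if, just before it, more than $n/256$ positions are free and the vertex to be exposed has no heavy neighbor in $\Delta$. Few steps fail to be ordinary:

- At most $j$ blocks are ever occupied, so at most $j/256$ vertices become heavy. They affect at most $j/64$ steps.
- At most $n/256$ steps have too few free positions. Such steps occur only if $\Delta$ has more than $n/2$ non-isolated vertices, and then $n/256\le j/64$.

Hence at least $j/16$ ordinary steps must be collisions.

In an ordinary step, a collision requires the new vertex to land on an occupied block through an exposed neighbor, or on a block through two exposed neighbors. There are at most $1024k+6$ such blocks. Given the past, the probability of a collision is therefore at most $2^{19}k^2/n$. A union bound over the at most $4^j$ sets of steps completes the proof. □

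This leads to the following choice of pools.

```
THREE-DESIGNS(D)
1  fix copies D1, D2 of D with O(n^(3/2)) exceptional pairs
2  choose a random copy D3 of D
3  output all blocks of D1, D2, D3 and all exceptional pairs
```

**Lemma 9** *With probability $1-o(1)$, the exact counts in these $3|D|+O(n^{3/2})$ pools distinguish any two graphs of maximum degree at most 2.*

**Proof:** Suppose $H\ne H'$ have equal counts on $D_1$, on $D_2$ and on the exceptional pairs. Their symmetric difference $\Delta$ then contains no exceptional pair. Inside each block of $D_1$, match the edges of $H\setminus H'$ with those of $H'\setminus H$, and do the same for $D_2$. Following the two matchings in turn splits the edges of $\Delta$ into closed alternating walks, each with more than 128 distinct edges.

To specify such a $\Delta$ with $j$ edges, it suffices to give the lengths of the walks, the first pair of each walk, and at most $k^2$ choices for every further pair. So there are at most
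$$2^j\,(n^2)^{j/128}\,k^{2j}=(2k^2n^{1/64})^j$$
possibilities, and they do not depend on $D_3$. A block of $D_3$ containing exactly one edge of $\Delta$ distinguishes $H$ from $H'$. By Lemma 8, the probability that some possible $\Delta$ has no such block is at most
$$\sum_{j\ge1}\left(8k^2n^{1/64}\left(\frac{2^{19}k^2}{n}\right)^{1/16}\right)^j.$$
The ratio of this geometric series is $O(k^{17/8}n^{-3/64})=o(1)$. □

**Theorem 4** *If $k/\log^4n\to\infty$ and $k\le n^{1/600}$, then $B(n,k)=(3+o(1))n^2/k^2$.*

**Proof:** By Theorem 3 and Lemma 9, we only need a design with $(1+o(1))n^2/k^2$ blocks. We recall the construction of [6] to check that this count holds for growing $k$.

Given $m\ge k^2$ vertices, split them into $k$ nearly equal groups, and let $p$ be the least prime with $p\ge m/k$. Identify the $i$-th group with a subset of $\{i\}\times\mathbb F_p$. The $p^2$ non-vertical lines of $\mathbb F_p^2$ cover each pair from different groups exactly once. Repeat inside each group, and cover any group of fewer than $k^2$ vertices by its individual pairs.

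By the prime number theorem, the top level uses $(1+o(1))n^2/k^2$ blocks. Depth $i\ge1$ uses $O(n^2/k^{i+2})$ lines, for a total of $O(n^2/k^3)$. The individual pairs number at most $nk^2=o(n^2/k^2)$. □

## 4 Practical Aspects and Concluding Remarks

For a fixed resolution, Theorem 1 rules out any subquadratic one-stage protocol that is correct on every cycle. In contrast, the adaptive algorithm of [6] needs only $O(n\log n)$ reactions even for $t=1$. Large pools are also of little help at moderate resolution. A pool of $t+1<n$ vertices contains at most $t$ edges of the cycle. So for $t+1\le n^{1/600}$, Lemma 9 attains the optimal order $n^2/t^2$ with pools of that size.

If primers are handled individually, the hidden graph is a perfect matching. Theorems 2 and 4 hold for this problem too, for even $n$. The upper bounds cover all graphs of maximum degree at most 2. In Theorems 1 and 3, the two configurations are completed by a common matching instead of by paths, and counting again gives $\Omega(n)$.

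Our upper bounds prove that suitable lists of pools exist. We have not optimized their constants, and we do not give efficient decoding procedures.

Theorem 4 does not cover constant $k$, where we have only the following estimate. By Lemma 5, the pairs lying in no pool contain no 4-cycle. Neither do the pairs lying in a given pool and in no other. A graph on $m$ vertices without a 4-cycle has at most $m^{3/2}$ edges, so any valid list of $Q$ pools satisfies
$$Q\binom k2\ge2\binom n2-2n^{3/2}-Qk^{3/2}.$$
Together with Lemma 9 and the designs of [6], this places the ratio of $B(n,k)$ to $\frac{n(n-1)}{k(k-1)}$ asymptotically between $2-O(k^{-1/2})$ and $3$. We leave its exact value open.

## Appendix 1

Let $\nu(X)=X^{1+q+q^2}$ be the norm from $\mathbb F_{q^3}$ to $\mathbb F_q$. It is multiplicative and takes each non-zero value $q^2+q+1$ times. We use the following theorem of Kollár, Rónyai and Szabó [11]:

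> For distinct $d_1,d_2,d_3\in\mathbb F_{q^3}$ and any $b_1,b_2,b_3\in\mathbb F_q^*$, the system $\nu(Z+d_i)=b_i$, $i=1,2,3$, has at most 6 solutions $Z\in\mathbb F_{q^3}$.

**Proof of Lemma 2:** Following [2], take the point set $\mathbb F_{q^3}\times\mathbb F_q^*$. For each $(Y,y)$ in this set define
$$U_{Y,y}=\{(X,x):\nu(X+Y)=xy\}.$$

Suppose four distinct points $(X_i,x_i)$ lie in $U_{Y,y}$. Then the $X_i$ are distinct and $X_i+Y\ne0$. Put $Z=1/(X_4+Y)$ and $d_i=1/(X_i-X_4)$ for $i\le3$. We have $Z+d_i=d_i(X_i+Y)/(X_4+Y)$, so $\nu(Z+d_i)=\nu(d_i)x_i/x_4$. There are at most 6 choices of $Z$, and $Z$ determines $(Y,y)$.

Now take two points with $X_1\ne X_2$. The map $Y\mapsto(X_1+Y)/(X_2+Y)$ takes each value other than 1 exactly once. So its norm equals $x_1/x_2$ for at least $q^2+q$ values of $Y$. Each of these gives a set $U_{Y,y}$ containing both points.

To cover the pairs with $X_1=X_2$, add the preimages of all the sets $U_{Y,y}$ under the bijection $(X,x)\mapsto(X+x,x)$. The resulting list of $2N$ sets has both required properties. □

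**Proof of Lemma 3:** Choosing edges greedily gives an induced matching $u_1v_1,\dots,u_mv_m$ with $m\ge x/25$, since each choice excludes at most 24 other edges. Let $\xi_w\in\{0,1\}$ indicate that the vertex $w$ is in the random set. Condition on all $\xi_w$ outside the matching. The sum of signs then has the form
$$c+\sum_{i=1}^m\big(a_i\xi_{v_i}+(b_i\pm\xi_{v_i})\,\xi_{u_i}\big).$$
Each coefficient $b_i\pm\xi_{v_i}$ is non-zero with probability at least $1/2$, independently of the others. So the number $L$ of non-zero coefficients stochastically dominates a binomial variable with parameters $m$ and $1/2$.

Condition also on the $\xi_{v_i}$. By Erdős's inequality [5], a sum of $L$ independent fair bits with non-zero coefficients takes any given value with probability at most $\binom{L}{\lfloor L/2\rfloor}2^{-L}\le(L+1)^{-1/2}$. By the Cauchy–Schwarz inequality, the square of the required probability is thus at most
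$$\mathbb E\,\frac1{L+1}\le\frac{2-2^{-m}}{m+1}\le\min\left(\frac34,\frac{50}x\right).$$
For a sufficiently small constant $\beta>0$, this is at most $(1+x)^{-2\beta}$ for all $x\ge1$. □

## Appendix 2

**Proof of Lemma 6:** Let $d(x)$ denote the degree of $x$. Put $P(x,y)=(d(x)d(y))^{-1/2}$ if $xy$ is an edge, and $P(x,y)=0$ otherwise. The matrix $P$ is symmetric, its eigenvalues lie in $[-1,1]$, and 1 is an eigenvalue. Hence
$$h_\ell=\operatorname{tr}P^{2\ell}=\sum_{x,y}P^\ell(x,y)^2$$
lies between 1 and $m$. Consequently $h_{\ell-1}\le2h_\ell$ for some $\ell$ with $2\le\ell\le\log m+2$.

Weight each closed walk $x_0x_1\dots x_{2\ell-1}x_0$ by the product of the entries of $P$ along it. The total weight is $h_\ell$. For $1\le i\le\ell$, let $w_i$ be the weight of the walks in which $x_0$ and $x_i$ have the same color.

In such a walk, the segment $x_1\dots x_{\ell+1}$ determines $x_0$, because $x_1$ has at most one neighbor with the color of $x_i$. Also, $\sum_xP(x,z)^2\le1/\delta$ for every $z$. Therefore
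$$
\begin{aligned}
w_i&\le\sum_{x,y}P^\ell(x,y)\,\max_z\,P(x,z)P^{\ell-1}(z,y)\\
&\le h_\ell^{1/2}\Big(\sum_{x,y,z}P(x,z)^2P^{\ell-1}(z,y)^2\Big)^{1/2}\\
&\le(h_\ell h_{\ell-1}/\delta)^{1/2}\ \le\ h_\ell\sqrt{2/\delta}.
\end{aligned}
$$
By rotation, the same bound holds for each of the fewer than $2\ell^2$ pairs of positions in the walk. Since $\delta\ge8\ell^4$, the walks that repeat a color have total weight less than $h_\ell$. So some closed walk of length $2\ell\ge4$ repeats no color, and it is the required cycle. □
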